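# Weakly Budget-Balanced Bilateral Trade: The Minimax Regret under One-Bit Feedback Is $(T\log T)^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the minimax regret of repeated bilateral trade under weak budget balance and one-bit feedback, for independent valuations with bounded density. This regret was known to lie between $\Omega(T^{2/3})$ and $\mathcal O(T^{2/3}\log^{4/3}T)$. We improve both bounds and show that it is $\Theta(T^{2/3}\log^{2/3}T)$. Since two-bit feedback allows regret $\mathcal O(T^{2/3})$, observing only whether trade occurs is strictly harder than observing both agents' decisions.

Our algorithm also needs weaker assumptions. If just one of the two valuations has density at most $M$, its regret is $\mathcal O(T^{2/3}(\log^2T+\log M)^{1/3})$, whereas the previous bound is polynomial in $M$. For all $M\le T^{\log T}$, it attains the optimal rate without knowing $M$.

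## 1 Introduction

In bilateral trade, a broker tries to move an item from a seller to a buyer whose valuations are private. Even for independent valuations, efficiency is incompatible with incentive and budget constraints (Myerson & Satterthwaite, 1983). Cesa-Bianchi et al. (2024) proposed a repeated version, in which the broker posts prices to $T$ successive pairs and competes with the gains-from-trade (GFT) of the best fixed price.

For independent valuations with bounded density, they proved that the minimax regret is $\Theta(T^{2/3})$ under *two-bit feedback*, where the broker sees each agent's decision. Under *one-bit feedback*, the broker sees only whether both agents accepted. Learning then requires distinct prices for the two agents, and *weak budget balance* (WBB) permits this as long as the seller's price does not exceed the buyer's. In this setting, they obtained regret $\widetilde{\mathcal O}(T^{3/4})$.

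Anonymous (2026, Theorem 1) recently reduced this to $\widetilde{\mathcal O}(T^{2/3})$. The bound proved there is $\mathcal O(T^{2/3}\log^{4/3}T)$, with a constant polynomial in the density bound $M$. It settles the exponent of $T$ but leaves the following question open.

> *Is one bit as good as two under WBB? If not, how much does the missing bit cost?*

**Table 1:** Regret under WBB for independent valuations with densities at most $M$.

| Feedback | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Two-bit | $\Omega(T^{2/3})$, Cesa-Bianchi et al. (2024) | $\mathrm{poly}(M)\,T^{2/3}$, Cesa-Bianchi et al. (2024) | |
| One-bit | $\Omega(T^{2/3})$, Cesa-Bianchi et al. (2024) | $\mathrm{poly}(M)\,T^{2/3}\log^{4/3}T$, Anonymous (2026) | $\Theta(T^{2/3}\log^{2/3}T)$ [Thms. 1, 2] |

*Note:* Our bounds have absolute constants, uniformly over $8\le M\le T^{\log T}$.

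### 1.1 Our Contribution and Techniques

We show that the missing bit multiplies the regret by $\Theta(\log^{2/3}T)$. Theorem 1 gives the algorithm, and Theorem 2 gives the matching lower bound. In both proofs, the key quantity is $\log^2(1/\varepsilon)/\varepsilon^2$, the regret needed to find an $\varepsilon$-optimal price.

**An additive estimation method.** Like Anonymous (2026), we refine a tree of price intervals, probe mostly inside the current interval, and prune poor intervals. Their estimator passes utilities down the tree through a nonlinear recursion. We instead sample the *difference* in GFT between two nearby prices. The samples are bounded and almost unbiased, and each costs little regret. The value of a leaf is then a sum of increments whose estimates have independent errors.

**The WBB algorithm.** We split intervals by probability mass as well as by width, using noisy binary search, so $M$ enters only through its logarithm. The main difficulty is to find a good leaf. In a tree of depth $D$, estimating all leaves to accuracy $\varepsilon$ by uniform sampling costs order $D^3/\varepsilon^2$. Our selection rule costs $\mathcal O(D^2/\varepsilon^2)$. It verifies the best-looking leaf from the bottom up, and it re-estimates any subtree that attracts too much verification.

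**The lower bound.** We multiply the seller's acceptance probability by $e^{\psi}$ and the buyer's by $e^{-\psi}$, for a small bump $\psi$. This changes the GFT but is invisible at every common price. To detect it, the learner must post two different prices and pay regret proportional to their distance. A logarithmic profile for $\psi$ reduces the information gained per unit of regret by a factor of order $\log^2(1/\varepsilon)$.

### 1.2 Related Work

The closest work is Anonymous (2026). Before it, Chen et al. (2026) used independence to recover GFT from increasingly local probes under global budget balance, a weaker constraint introduced by Bernasconi et al. (2024). Lunghi et al. (2026) and the second theorem of Anonymous (2026) treat global budget balance against a distribution over prices; we do not address that setting. Brüstle et al. (2026) and Castiglioni et al. (2026b) study one-bit feedback for profit maximization, and Castiglioni et al. (2026a) learn distribution functions from one-bit queries.

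Several of our tools come from elsewhere. Uniform auxiliary prices are due to Cesa-Bianchi et al. (2024). The noisy search problem is that of Karp & Kleinberg (2007), and we use the algorithm of Gretta & Price (2024). Our bias correction is a doubly robust estimator in the sense of Robins et al. (1994). Di Castro et al. (2011) study finding the best node of a graph from noisy edge differences; their uniform sampling bound for trees gives the $D^3/\varepsilon^2$ cost above. Verifying only the best-looking path is the idea of lazy shortest-path search (Dellin & Srinivasa, 2016). The logarithmic profile is the classical cutoff function from capacity estimates in potential theory.

## 2 Preliminaries

The valuations $(s_t,b_t)\in[0,1]^2$, $t=1,\dots,T$, are i.i.d. from an unknown product distribution $\mu_S\otimes\mu_B$. We assume $T\ge3$.

**Notation.** Logarithms are natural, and $x_+=\max\{x,0\}$. The letter $C$ denotes a positive absolute constant that may change from line to line. From here on, $\mathcal O(\cdot)$ hides only absolute constants. We write
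$$F(p)=\Pr[s\le p],\qquad G(q)=\Pr[b\ge q],\qquad h(p,q)=F(p)G(q).$$

**Learning protocol.** In round $t$, the learner posts $(p_t,q_t)$ and observes only $\mathbb 1\{s_t\le p_t,\ b_t\ge q_t\}$. WBB requires $p_t\le q_t$ in every round. Each occurrence of $Z(p,q)$ below denotes the bit obtained by posting $(p,q)$ in a new round.

**Benchmark and regret.** Let $\mathsf{GFT}(p,q)=\mathbb E[(b-s)\mathbb 1\{s\le p,\ b\ge q\}]$ and $g(z)=\mathsf{GFT}(z,z)$. The regret is
$$\mathsf{REG}=T\sup_{z\in[0,1]}g(z)-\mathbb E\sum_{t=1}^T\mathsf{GFT}(p_t,q_t).$$

**GFT decomposition.** Define $U_S(p)=\mathbb E[p-s\mid s\le p]$ and $U_B(q)=\mathbb E[b-q\mid b\ge q]$, taken to be zero if the conditioning event is null. Then
$$h(z,z)U_S(z)=\int_0^zh(x,z)\,dx,\qquad h(z,z)U_B(z)=\int_z^1h(z,x)\,dx,\tag{1}$$
and $g(z)$ is the sum of these two quantities. Every trade under WBB has gain in $[0,1]$, so
$$0\le\mathsf{GFT}(p,q)\le \mathsf{GFT}(p',q')\le h(p',q')\qquad\text{for }p\le p'\le q'\le q.\tag{2}$$
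For an interval $I=[p,q]$, define the *observable masses*
$$w_S(I)=h(q,q)-h(p,q)=\mu_S(p,q]\,G(q),\qquad w_B(I)=h(p,p)-h(p,q)=F(p)\,\mu_B[p,q).$$
They control the loss from posting $(p,q)$:
$$g(z)-\mathsf{GFT}(p,q)\le w_S(I)+w_B(I)+|I|\qquad\text{for all }z\in I.\tag{3}$$
Indeed, consider a trade that occurs at $(z,z)$ but not at $(p,q)$. The case where only the seller rejects $(p,q)$ has probability at most $w_S(I)$. The case where only the buyer rejects has probability at most $w_B(I)$. If both reject, then $b-s\le|I|$.

## 3 An Optimal Algorithm Against the Fixed-Price Benchmark

In this section, we design a WBB algorithm that competes with the best price on an arbitrarily fine grid $\mathcal G=\{0,1/K,\dots,1\}$. It is built on the following decomposition.

**Lemma 1.** *For $0\le p<z\le1$,*
$$g(z)-g(p)=w_S([p,z])\,U_B(z)-w_B([p,z])\,U_S(p)+\int_p^z\big(h(x,z)-h(p,x)\big)\,dx.$$

Only the two utilities require prices outside $[p,z]$. They are multiplied by the masses of $[p,z]$, so such prices are needed rarely when these masses are small.

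**Algorithm overview.** The algorithm grows a binary tree of intervals with endpoints in $\mathcal G$. A node $[p,q]$ is split into $[p,z^-]$ and $[z,q]$, where $z^-<z$ are adjacent grid points. Thus the leaves always partition $\mathcal G$.

For a node $u$, write $g(u)$ for the value of $g$ at its left endpoint. Let $\mathcal R(u)$ be the set of ancestors of $u$ whose right subtree contains $u$. Then $g(u)-g(0)$ is the sum of the increments $g(z)-g(p)$ over the nodes of $\mathcal R(u)$.

Three subroutines are specified in Appendix A.

- SPLIT splits a leaf and computes estimates $\widehat w_S,\widehat w_B$ for its children.
- SAMPLE returns an almost unbiased sample of the increment at an internal node.
- SELECT$(\sigma)$ uses such samples to return a leaf within $\mathcal O(\sigma)$ of the best leaf in expectation.

The parameters are
$$\Lambda=\log^2T+\log K,\qquad J=\left\lfloor\tfrac13\log_2(T/\Lambda)\right\rfloor,\qquad \varepsilon=2^{-J},$$
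$$D=18J,\qquad\eta_j=2^{-j},\qquad\sigma_j=\sqrt{\varepsilon\eta_j}.$$
We assume $J\ge1$, since otherwise any fixed price satisfies Theorem 1. The algorithm stops whenever the horizon ends.

**Algorithm 1** LAZY-TREE-SEARCH

1. Start with the single active leaf $[0,1]$.
2. For each stage $j=1,\dots,J$:
   - (a) While some active leaf $v$ has $|v|>\eta_j$, $\widehat w_S(v)>\eta_j$ or $\widehat w_B(v)>\eta_j$, call SPLIT$(v,j)$. Both children are active.
   - (b) Set $u_j\leftarrow$ SELECT$(\sigma_j)$, run on the whole tree, including inactive leaves.
   - (c) Call SAMPLE $\lceil D/\sigma_j^2\rceil$ more times at every internal node. Let $\widetilde y(u)$ be the sum of these new sample means over $\mathcal R(u)$.
   - (d) Deactivate every leaf $u$ with $\widetilde y(u)<\widetilde y(u_j)-85\eta_j$.
3. In all remaining rounds, post the left endpoint of $u_J$ to both agents.

**Theorem 1.** *For every product distribution and every integer $K\ge1$, Algorithm 1 satisfies WBB, uses one-bit feedback, and guarantees*
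$$T\max_{z\in\mathcal G}g(z)-\mathbb E\sum_{t=1}^T\mathsf{GFT}(p_t,q_t)\le C\,T^{2/3}(\log^2T+\log K)^{1/3}.$$
*If at least one of $\mu_S,\mu_B$ has density at most $M$, then:*

1. *with $K=\lceil MT\rceil$, we have $\mathsf{REG}\le C\,T^{2/3}(\log^2T+\log M)^{1/3}$;*
2. *with $K=\lceil T^{1+\log T}\rceil$, we have $\mathsf{REG}\le C\,(T\log T)^{2/3}$ whenever $M\le T^{\log T}$.*

*Proof sketch.* Stage $j$ splits $\mathcal O(1/\eta_j)$ nodes. Because of pruning, a round inside one of them costs $\mathcal O(\eta_j)$ on average. Each search takes $\mathcal O(\Lambda/\eta_j^2)$ rounds, and selection and pruning cost $\mathcal O(D^2/\sigma_j^2)$. These costs grow geometrically in $j$ and sum to $\mathcal O(\Lambda/\varepsilon^2)$, which also covers the mass estimates. The final price loses $\mathcal O(\varepsilon)$ per round in expectation, and our choice of $\varepsilon$ balances the two terms. The full proof is in Appendix A. □

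## 4 A Matching Lower Bound Under One-Bit Feedback

In this section, we show that the factor $\log^{2/3}T$ is necessary. For $0<\varepsilon<1$, let $\ell=\frac12\log(1/\varepsilon)$ and define
$$\phi(x)=\min\left\{1,\ \frac1\ell\left(\log\frac{\sqrt\varepsilon}{|x|}\right)_+\right\},\qquad\phi(0)=1.$$
This function equals one for $|x|\le\varepsilon$, vanishes for $|x|\ge\sqrt\varepsilon$, and is $1/(\varepsilon\ell)$-Lipschitz. Although it has height one, its translates are close to each other at every scale.

**Lemma 2.** *For every $d\ge0$, we have $\int_{\mathbb R}(\phi(x+d)-\phi(x))^2\,dx\le Cd/\ell^2$.*

**Theorem 2.** *There are absolute constants $c>0$ and $T_0$ with the following property. For every $T\ge T_0$ and every, possibly randomized, WBB algorithm with one-bit feedback, some product distribution with both densities at most $8$ forces $\mathsf{REG}\ge c\,(T\log T)^{2/3}$.*

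*Proof sketch.* We build a base instance on which $g$ is constant and maximal over an interval, and posting two prices at distance $d$ costs $\Omega(d)$. We then hide the bump $\psi=\varepsilon\phi(\cdot-\theta)$ at a uniformly random location $\theta$. By Lemma 2, the average KL divergence between the two transcripts is at most $\mathcal O(\varepsilon^2/\ell^2)$ times the regret on the base instance. So either that regret is $\Omega(\ell^2/\varepsilon^2)$, or the learner misses the bump and loses $\Omega(\varepsilon T)$. The full proof is in Appendix B. □

Together, Theorems 1 and 2 show that the minimax regret is $\Theta((T\log T)^{2/3})$, uniformly over $8\le M\le T^{\log T}$. Concluding remarks are in Appendix C.

## A Deferred Proofs for the WBB Algorithm

Let $z^\star$ maximize $g$ on $\mathcal G$, and put $g^\star=g(z^\star)$. For a node $v=[p,q]$, define
$$r(v)=g^\star-\mathsf{GFT}(p,q)\ge0,\qquad\lambda(v)=|v|+\mu_S(p,q]+\mu_B[p,q).$$
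By (2), a WBB round with both prices in $v$ loses at most $r(v)$ against $g^\star$, and any WBB round loses at most $g^\star\le1$. Also, $r$ is nonincreasing down the tree.

The subtree of a node includes the node itself. An *antichain* is a set of nodes none of which is an ancestor of another. Its intervals are disjoint, so the sum of $\lambda$ over it is at most $3$.

### A.1 The Increment Decomposition

*Proof of Lemma 1.* Moving the common price from $p$ to $z$ adds the trades in $E_+=\{p<s\le z\le b\}$ and removes those in $E_-=\{s\le p\le b<z\}$. On $E_+$, write $b-s=(b-z)+(z-s)$. Independence and Fubini's theorem give
$$\mathbb E[(b-s)\mathbb 1_{E_+}]=w_S([p,z])U_B(z)+\int_p^z\big(h(x,z)-h(p,z)\big)\,dx.$$
On $E_-$, write $b-s=(p-s)+(b-p)$ to obtain
$$\mathbb E[(b-s)\mathbb 1_{E_-}]=w_B([p,z])U_S(p)+\int_p^z\big(h(p,x)-h(p,z)\big)\,dx.$$
Subtracting proves the lemma. □

### A.2 The Splitting Subroutine

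We use the following special case of Theorem 1.1 in the arXiv version of Gretta & Price (2024).

**Lemma 3 (noisy binary search).** *Let $n\ge2$ coins have unknown biases $\pi_1\le\dots\le\pi_n$, with $\pi_1\le\frac12\le\pi_n$. For $\tau\in(0,\frac14)$ and $\delta\in(0,\frac12)$, there is an algorithm that uses $\mathcal O(\tau^{-2}\log(n/\delta))$ flips and, with probability at least $1-\delta$, returns $i<n$ such that $\pi_i\le\frac12+\tau$ and $\pi_{i+1}\ge\frac12-\tau$.*

A *$\delta$-estimate* of $m$ is an average $\widehat m$ of $\lceil C_0\delta^{-2}\log T\rceil$ independent $[0,1]$-valued variables with mean $m$. For a large enough absolute constant $C_0$, Bernstein's inequality gives
$$|\widehat m-m|\le(\delta\sqrt m+\delta^2)/8\tag{4}$$
with probability at least $1-T^{-3}$.

To *measure* an interval $[p,q]$, we compute $\varepsilon$-estimates of $h(p,p)$, $h(p,q)$ and $h(q,q)$ by posting these pairs. Their differences define $\widehat w_S$ and $\widehat w_B$, which have error at most $\varepsilon/2$ under (4). If $p=q$, we simply set both to zero.

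**Algorithm 2** SPLIT$(v,j)$, where $v=[p,q]$

1. Choose adjacent grid points $z^-<z$ in $v$ by the first rule that applies.
   - *Width split.* If $|v|>\eta_j$, take $z^-\le(p+q)/2\le z$.
   - *Seller split.* If $\widehat w_S(v)>\eta_j$, apply Lemma 3 with $\tau=\eta_j/16$ and $\delta=T^{-3}$. The coin $x\in\mathcal G\cap v$ returns $Z(x,q)$, $1-Z(p,q)$ or $1-Z(q,q)$, with probabilities $\frac12,\frac14,\frac14$.
   - *Buyer split.* Otherwise, do the same with $1-Z(p,x)$, $Z(p,p)$ and $Z(p,q)$.
2. Create the children $[p,z^-]$ and $[z,q]$. Measure both children and the interval $[p,z]$.
3. Compute a $\sqrt\varepsilon$-estimate $\widehat V_B$ from copies of $(1-z)Z(z,Y)$, with $Y\sim\mathrm{Unif}[z,1]$. Compute a $\sqrt\varepsilon$-estimate $\widehat V_S$ from copies of $pZ(Y',p)$, with $Y'\sim\mathrm{Unif}[0,p]$.
4. Give $v$ the *weight* $c_v=\eta_j+\widehat w_S([p,z])_++\widehat w_B([p,z])_+$.

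The root is split by width, so it needs no measurement. A call *fails* if its search fails or one of its estimates violates (4). Given the past, this has probability $\mathcal O(T^{-3})$.

**Lemma 4.** *Consider a time in stage $j$ up to which no call has failed.*

1. *The subtree of any node $u$ has at most $8\lambda(u)/\eta_j$ internal nodes. In particular, the tree has at most $24/\eta_j$.*
2. *Every leaf has at most $D$ ancestors.*
3. *Every antichain of internal nodes has total weight at most $15$.*
4. *After step 2(a) of Algorithm 1, every active leaf $[p,q]$ satisfies $g(z)-\mathsf{GFT}(p,q)\le4\eta_j$ for all $z\in[p,q]$.*

*Proof.* Associate with the three kinds of split the quantities $|v|$, $\mu_S(p,q]$ and $\mu_B[p,q)$. We first prove the following claim.

(∗) When a node is split in stage $i$, the associated quantity is at least $\eta_i/2$, and each child has at most $3/4$ of it.

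This is clear for width splits. For a seller split, $w=w_S(v)\ge\eta_i-\varepsilon/2\ge\eta_i/2$, and hence $\mu_S(p,q]\ge\eta_i/2$. The coin $x$ has bias
$$\frac12+\frac12\left(h(x,q)-\frac{h(p,q)+h(q,q)}2\right),$$
which is nondecreasing in $x$ and crosses $\frac12$. By Lemma 3, both $h(z^-,q)-h(p,q)$ and $h(q,q)-h(z,q)$ are at most $w/2+\eta_i/8\le3w/4$. Dividing by $G(q)>0$ gives (∗). Buyer splits are symmetric.

For item 1, fix one kind of split. Let $\tau=\eta_j/2$ and $f(m)=(4m/\tau-3)_+$. Suppose a node has associated quantity $m$ and its children have $m_0,m_1$. Then $m_0+m_1\le m$, so $f(m_0)+f(m_1)\le f(m)$. If the split is of the fixed kind, (∗) gives the stronger bound
$$f(m_0)+f(m_1)\le\max\{4m/\tau-6,\ 3m/\tau-3,\ 0\}\le f(m)-1.$$
By induction from the leaves, the subtree has at most $f(m)\le8m/\eta_j$ splits of this kind. Now sum over the three kinds.

For item 2, all three quantities are nonincreasing along a path. By (∗), each kind of split occurs at most $1+\log_{4/3}(2/\varepsilon)\le6J$ times on the path.

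For item 3, a node $v$ split in stage $i$ has $\varepsilon\le\eta_i\le2\lambda(v)$. Therefore $c_v\le\eta_i+\lambda(v)+\varepsilon\le5\lambda(v)$.

Item 4 follows from (3), since an active leaf has width at most $\eta_j$ and observable masses at most $3\eta_j/2$. □

### A.3 The Estimation Subroutine

Fix an internal node $v$ with left endpoint $p$, and let $z$ be the left endpoint of its right child. For $a,a'\ge0$, write $\langle a/a'\rangle=\min\{1,a/a'\}$, taken to be $1$ if $a'=0$. Using the measurement of $[p,z]$, define
$$\widehat\rho_S=1-\left\langle\frac{\widehat h(p,z)}{\widehat h(z,z)}\right\rangle,\quad\widehat U_B=\left\langle\frac{\widehat V_B}{\widehat h(z,z)}\right\rangle,\quad\widehat\rho_B=1-\left\langle\frac{\widehat h(p,z)}{\widehat h(p,p)}\right\rangle,\quad\widehat U_S=\left\langle\frac{\widehat V_S}{\widehat h(p,p)}\right\rangle.$$

**Algorithm 3** SAMPLE$(v)$

1. Independently draw $X\sim\mathrm{Unif}[p,z]$, $Y\sim\mathrm{Unif}[z,1]$, $Y'\sim\mathrm{Unif}[0,p]$, $\chi_S\sim\mathrm{Bernoulli}(\widehat\rho_S)$ and $\chi_B\sim\mathrm{Bernoulli}(\widehat\rho_B)$.
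2. Compute the following, posting the last pair in each line only if its Bernoulli variable is one:
$$\xi_+=\widehat U_B\big[(1-\widehat\rho_S)Z(z,z)-Z(p,z)\big]+\chi_S\,(1-z)Z(z,Y),$$
$$\xi_-=\widehat U_S\big[(1-\widehat\rho_B)Z(p,p)-Z(p,z)\big]+\chi_B\,pZ(Y',p).$$
3. Return $\xi_+-\xi_-+(z-p)\big[Z(X,z)-Z(p,X)\big]$.

Given the outcome of SPLIT at $v$, successive outputs are i.i.d. and lie in $[-5,5]$. Let $x_v$ be their mean, and define $y(u)=\sum_{v\in\mathcal R(u)}x_v$.

**Lemma 5.** *If the split of $v$ did not fail, then $|x_v-(g(z)-g(p))|\le2\varepsilon^{3/2}$. Moreover, one call of SAMPLE$(v)$ has expected loss at most $8r(v)+3c_v$ against $g^\star$.*

*Proof.* We begin with a bound on ratios. Let $0\le a\le H$ with $H>0$, and let $\widehat a,\widehat H\ge0$ satisfy (4) with parameter $\delta$. Put $\widehat t=\langle\widehat a/\widehat H\rangle$. If $\widehat a<\widehat H$, then $\widehat tH-a=\widehat t(H-\widehat H)+(\widehat a-a)$. Otherwise, $0\le\widehat tH-a\le(H-\widehat H)+(\widehat a-a)$. In both cases, $|\widehat tH-a|\le(\delta\sqrt H+\delta^2)/4$. Since also $|\widehat t-a/H|\le1$,
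$$\sqrt H\,|\widehat t-a/H|\le\min\left\{\sqrt H,\ \tfrac14\left(\delta+\delta^2/\sqrt H\right)\right\}\le\delta.\tag{5}$$

Now take $H=h(z,z)$, $U=U_B(z)$ and $\rho=w_S([p,z])/H$, with $\rho=0$ if $H=0$. By (1), $\widehat V_B$ estimates $HU$. Thus (5) gives
$$\sqrt H\,|\widehat\rho_S-\rho|\le\varepsilon,\qquad\sqrt H\,|\widehat U_B-U|\le\sqrt\varepsilon,\tag{6}$$
and these bounds are trivial if $H=0$. Using (1) again,
$$\mathbb E\xi_+=H\big[\widehat U_B(\rho-\widehat\rho_S)+\widehat\rho_SU\big]=H\rho U+H(\rho-\widehat\rho_S)(\widehat U_B-U).$$
So $\mathbb E\xi_+$ is within $\varepsilon^{3/2}$ of $w_S([p,z])U_B(z)$. Symmetrically, $\mathbb E\xi_-$ is within $\varepsilon^{3/2}$ of $w_B([p,z])U_S(p)$. The last term of the output is unbiased for the integral in Lemma 1. This proves the first claim.

A call posts six pairs inside $v$ and two optional pairs, so its expected loss is at most $6r(v)+(\widehat\rho_S+\widehat\rho_B)g^\star$. By (2), $g^\star\le r(v)+H$. With (6), this gives
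$$\widehat\rho_S\,g^\star\le r(v)+w_S([p,z])+\varepsilon.$$
The buyer term is symmetric. Finally, $w_S([p,z])+w_B([p,z])+2\varepsilon\le c_v-\eta_j+3\varepsilon\le3c_v$, where $j$ is the stage in which $v$ was split. □

Since $D\sqrt\varepsilon=18J2^{-J/2}\le20$, Lemmas 4 and 5 imply that, as long as no call has failed,
$$|y(u)-(g(u)-g(0))|\le2D\varepsilon^{3/2}\le40\varepsilon\qquad\text{for every node }u.\tag{7}$$

### A.4 The Selection Subroutine

This subsection uses nothing about trade. We are given a binary tree with at least one internal node, in which each leaf has at most $D$ ancestors. Each internal node $v$ has a weight $c_v>0$ and supplies independent samples in $[-5,5]$ with mean $x_v$. We seek a leaf with large $y(u)=\sum_{v\in\mathcal R(u)}x_v$.

Set $\omega_u=0$ for a leaf, and $\omega_v=\max\{c_v,\ \omega_{v_0}+\omega_{v_1}\}$ for an internal node with children $v_0,v_1$. Thus $\omega_v$ is the largest weight of an antichain of internal nodes in the subtree of $v$. Each level is an antichain, so the whole subtree has weight at most $D\omega_v$. Write $\omega=\omega_{\rm root}$.

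The subroutine marks internal nodes one at a time. The current marks determine three objects.

- The *load* $m_v$ is the total weight of the marked nodes in the subtree of $v$.
- The *rank* $k(v)$ is the least integer $k\ge1$ such that $m_{v'}\le2^k\omega_{v'}$ for $v'=v$ and for all ancestors $v'$ of $v$. Ranks are nondecreasing down the tree.
- The *frontier* $\mathrm{fr}(u)$ of a leaf $u$ is its lowest unmarked ancestor, if it has one.

For $k\ge1$, let $\widehat x_{v,k}$ be an average of $\lceil k^4D/\sigma^2\rceil$ samples at $v$. Let $\widehat x_{v,\infty}$ be an average of $\lceil D^2/\sigma^2\rceil$ samples. Each average is computed from fresh samples when it is first needed, and is then stored until the subroutine returns.

The *score* of a leaf $u$ is a sum over $v\in\mathcal R(u)$. The summand is $\widehat x_{v,k(v)}$ if $v$ equals $\mathrm{fr}(u)$ or is an ancestor of it, and $\widehat x_{v,\infty}$ otherwise.

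**Algorithm 4** SELECT$(\sigma)$

1. Start with no marked nodes and no records.
2. While $m_{\rm root}<\omega$:
   - Let $u$ be a leaf with the highest current score.
   - If $u$ has no frontier, return $u$.
   - Otherwise, create a record of $u$ with weight $c_{\mathrm{fr}(u)}$, and mark $\mathrm{fr}(u)$.
3. Draw a record with probability proportional to its weight, and return its leaf.

Each iteration marks a new node, so the loop terminates.

**Lemma 6.** *Let $0<\sigma\le1$, and let $N_v$ be the number of samples that SELECT$(\sigma)$ draws at $v$. On every sample path,*
$$\max_vN_v\le CD^2/\sigma^2,\qquad\sum_vc_vN_v\le C\omega D^2/\sigma^2.$$
*The returned leaf $\widehat u$ satisfies $\mathbb E[\max_uy(u)-y(\widehat u)]\le C\sigma$, where the maximum is over leaves.*

*Proof.* **Number of samples.** Since $m_v\le D\omega_v$, every rank is at most $1+\log_2D$. Hence $N_v\le C\big(D^2+D(1+\log_2D)^5\big)/\sigma^2\le CD^2/\sigma^2$.

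The marked nodes have total weight less than $2\omega$, and only they need $\widehat x_{v,\infty}$. For $k\ge2$, a node needs $\widehat x_{v,k}$ only if it lies in the subtree of some $v'$ whose final load exceeds $2^{k-1}\omega_{v'}$. The highest such nodes $v'$ have disjoint subtrees, so their values $\omega_{v'}$ sum to at most $2^{2-k}\omega$. Thus the nodes that need $\widehat x_{v,k}$ have total weight at most $2^{2-k}D\omega$, a bound that also holds for $k=1$. Therefore
$$\sum_vc_vN_v\le2\omega\left\lceil\frac{D^2}{\sigma^2}\right\rceil+\sum_{k\ge1}2^{2-k}D\omega\left\lceil\frac{k^4D}{\sigma^2}\right\rceil\le\frac{C\omega D^2}{\sigma^2}.$$

**Errors along paths.** For the analysis, draw all the averages independently in advance. This does not change the law of the execution. For a node $u$ and $k\in\{1,2,\dots\}\cup\{\infty\}$, let
$$S_k(u)=\sum_{v\in\mathcal R(u)}(\widehat x_{v,k}-x_v).$$
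Each $S_\infty(u)$ is sub-Gaussian with variance proxy $C\sigma^2/D$, and there are at most $2^{D+1}$ nodes. So $Q_\infty=\max_u|S_\infty(u)|$ satisfies $\mathbb EQ_\infty\le C\sigma$.

For finite $k$ and an internal node $v$, define
$$Q_k(v)=\max\{|S_k(u)|:\ u\text{ is a child of }v\text{ or of an ancestor of }v\}.$$
This quantity is nondecreasing down the tree and does not depend on the marks.

For a child $u$ of $v'$, the sum $S_k(u)$ equals either $S_k(v')$ or $S_k(v')+\widehat x_{v',k}-x_{v'}$. Along the path from the root to $v$, the values $S_k(v')$ are partial sums of the errors at right turns. Each single error is a difference of two partial sums of all the errors on the path. Both sequences have at most $D$ independent centered terms, each with variance proxy $C\sigma^2/(k^4D)$. Applying the maximal Hoeffding inequality to both gives
$$\Pr[Q_k(v)>a]\le\beta_k(a):=4\exp\left(-\frac{k^4a^2}{C\sigma^2}\right)\qquad(a>0).\tag{8}$$

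Fix an iteration and a leaf $u$. On the path from the root to $\mathrm{fr}(u)$, the nodes of rank $k$ form a contiguous segment. Let $v_k(u)$ be its lowest node. The segment contributes to the error of the score a difference of two values of $S_k$, which is at most $2Q_k(v_k(u))$ in absolute value. Similarly, the nodes that use $\widehat x_{v,\infty}$ contribute at most $2Q_\infty$. Hence
$$|\mathrm{score}(u)-y(u)|\le2Q_\infty+2\sum_{k\ge1}Q_k(v_k(u)),\tag{9}$$
where empty segments contribute zero.

Fix a leaf $u^\circ$ maximizing $y$, and let $v^\circ$ be its parent. Consider the iteration that returned $\widehat u$ or created the drawn record. Let $Q_k^*$ be the value of $Q_k(v_k(\widehat u))$ when the scores of that iteration were computed. It is zero if the segment is empty, and in particular if $\widehat u$ was returned inside the loop. In that iteration, $\widehat u$ scored at least as high as $u^\circ$. Applying (9) to both leaves gives
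$$y(u^\circ)-y(\widehat u)\le4Q_\infty+2\sum_{k\ge1}Q_k(v^\circ)+2\sum_{k\ge1}Q_k^*.\tag{10}$$
By (8), $\mathbb EQ_k(v^\circ)\le C\sigma k^{-2}$. It remains to bound $\mathbb EQ_k^*$, which concerns an adaptively chosen path.

**Few records have large errors.** Fix $k$ and $a>0$. Let $\mathcal X$ be the set of internal nodes $v$ with $Q_k(v)>a$ that have no ancestor with this property.

Suppose an iteration records a leaf $u$ with $Q_k(v_k(u))>a$. Then some $v\in\mathcal X$ equals $v_k(u)$ or is an ancestor of it. Since $v_k(u)$ has rank $k$, we have $m_v\le2^k\omega_v$ at the start of the iteration. The iteration then increases $m_v$ by the weight of the record, which is at most $\omega_v$. Loads never decrease, so the records charged to $v$ in this way have total weight at most $(2^k+1)\omega_v$.

If step 3 is reached, the records have total weight at least $\omega$. Therefore
$$\Pr[Q_k^*>a]\le\frac{2^k+1}{\omega}\sum_v\omega_v\Pr[v\in\mathcal X].\tag{11}$$
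Let $P_v$ be the largest sum of $\Pr[v'\in\mathcal X]$ along a downward path starting at $v$. Since $\omega_{v_0}+\omega_{v_1}\le\omega_v$, induction from the leaves gives
$$\sum_{v'\text{ in the subtree of }v}\omega_{v'}\Pr[v'\in\mathcal X]\le\omega_v\Pr[v\in\mathcal X]+(\omega_{v_0}+\omega_{v_1})\max\{P_{v_0},P_{v_1}\}\le\omega_vP_v.$$
A root-to-leaf path contains at most one node of $\mathcal X$. It contains one exactly when its last internal node has $Q_k>a$. Thus $P_{\rm root}\le\beta_k(a)$ by (8), and (11) yields
$$\mathbb EQ_k^*\le\int_0^\infty\min\{1,\ (2^k+1)\beta_k(a)\}\,da\le C\sigma k^{-3/2}.$$
Both series in (10) therefore have expectation $\mathcal O(\sigma)$. □

### A.5 Regret Analysis of the Algorithm

For the analysis, we let all $J$ stages finish, using additional i.i.d. valuations if they run past round $T$. Every round will be charged a nonnegative upper bound on its loss, so this can only increase the total charge.

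By Lemma 4, at most $24/\varepsilon\le24T$ calls of SPLIT precede the first failure. A failure thus has probability $\mathcal O(T^{-2})$ and contributes $\mathcal O(1)$ to the regret. We stop all further accounting at the first failed call. Quantities belonging to that call or to later steps are set to zero. In particular, we never condition on the success of future calls.

For a leaf $u$ present at step 2(c) of stage $j$, define
$$e_j(u)=\big|(\widetilde y(u)-y(u))-(\widetilde y(u_j)-y(u_j))\big|.$$
The samples in step 2(c) are fresh. Hence, given the history before that step, Hoeffding's inequality yields
$$\mathbb E[e_j(u)]\le C\sigma_j,\qquad\mathbb E[e_j(u)^4]\le C\sigma_j^4.\tag{12}$$

**Lemma 7.** *The variable $\Gamma_j=(g^\star-g(u_j)-4\eta_j)_+$ satisfies $\mathbb E\Gamma_j\le C\sigma_j$.*

*Proof.* Let $\Delta_j=g^\star-\max_ug(u)$, where $u$ ranges over all leaves after step 2(a) of stage $j$. A left child keeps its parent's left endpoint, so $\Delta_j$ is nonincreasing in $j$. Let $u_j^\star$ be the leaf containing $z^\star$ at that time. If it is active, Lemma 4 and (2) give
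$$\Delta_j\le g^\star-g(u_j^\star)\le4\eta_j.$$

Suppose $u_i^\star$ is active and is deactivated in stage $i$. By (7), $y(u_i)-y(u_i^\star)\le4\eta_i+80\varepsilon\le84\eta_i$. Deactivation therefore requires $e_i(u_i^\star)>\eta_i$. By (12), this has probability at most $C\sigma_i^4/\eta_i^4=C\varepsilon^2/\eta_i^2$. When it happens, we still have $\Delta_j\le4\eta_i$ for all $j\ge i$. Consequently,
$$\mathbb E(\Delta_j-4\eta_j)_+\le\sum_{i<j}4\eta_i\cdot\frac{C\varepsilon^2}{\eta_i^2}\le C\varepsilon.$$
By Lemma 6, applied conditionally on the tree, and by (7), we have $\mathbb E[\max_ug(u)-g(u_j)]\le C\sigma_j+80\varepsilon$. Adding the two bounds and using $\varepsilon\le\sigma_j$ proves the lemma. □

Pruning need not remove every poor leaf. The next lemma shows that the poor leaves it keeps are harmless in total.

**Lemma 8.** *There are variables $\kappa_v\ge0$ such that $r(v)\le C\eta_j+\kappa_v$ for every node $v$ split in stage $j$, and $\mathbb E\sum_v\kappa_v\le C$.*

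*Proof.* For nodes split in stage 1, take $\kappa_v=0$, since $r(v)\le1=2\eta_1$.

A node $v$ split in stage $j+1$ lies in the subtree of a leaf $u$ that was still active at the end of stage $j$. Lemma 4, the pruning rule and (7) give
$$r(v)\le r(u)\le\big(g^\star-g(u_j)\big)+\big(g(u_j)-g(u)\big)+4\eta_j\le173\eta_j+\Gamma_j+e_j(u).$$
Set $\kappa_v=\Gamma_j+e_j(u)$. By Lemma 4, at most $16\lambda(u)/\eta_j$ such nodes $v$ belong to a given $u$. The values $\lambda(u)$ are determined before step 2(c) of stage $j$ and sum to at most $3$. Lemma 7 and (12) now give
$$\mathbb E\sum_v\kappa_v\le\sum_{j<J}\frac{16}{\eta_j}\,\mathbb E\sum_{u}\lambda(u)\big(\Gamma_j+e_j(u)\big)\le C\sum_{j<J}\frac{\sigma_j}{\eta_j}=C\sum_{j<J}2^{(j-J)/2}\le C,$$
where $u$ ranges over all leaves of stage $j$. □

*Proof of Theorem 1.* Every posted pair has seller price at most buyer price, so WBB holds on every sample path.

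Let $N_v$ now be the total number of calls of SAMPLE$(v)$ over all stages. By Lemma 4, $\omega\le15$ and the whole tree has weight at most $15D$. Step 2(c) therefore obeys the same sample bounds as those in Lemma 6. Since $\sum_j\sigma_j^{-2}\le2/\varepsilon^2$ and $D^2\le C\Lambda$,
$$\max_vN_v\le C\Lambda/\varepsilon^2,\qquad\sum_vc_vN_v\le C\Lambda/\varepsilon^2.\tag{13}$$

Every exploration round belongs to an internal node. A node $v$ split in stage $j$ accounts for the following.

- Its search and its three measurements use at most $C\Lambda/\eta_j^2+C\log T/\varepsilon^2$ rounds inside $v$. By Lemma 8, each loses at most $C\eta_j+\kappa_v$.
- The estimates $\widehat V_S$ and $\widehat V_B$ use at most $C\log T/\varepsilon$ rounds. Each loses at most $1$.
- Each of its $N_v$ samples has conditional expected loss at most $8r(v)+3c_v\le Cc_v+8\kappa_v$. This follows from Lemmas 5 and 8 and from $c_v\ge\eta_j$.

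Stage $j$ splits at most $24/\eta_j$ nodes, and the total coefficient of each $\kappa_v$ is at most $C\Lambda/\varepsilon^2$. By the tower property, the expected exploration loss is at most
$$C\sum_{j=1}^J\left(\frac\Lambda{\eta_j^2}+\frac{\log T}{\varepsilon^2}+\frac{\log T}{\varepsilon\eta_j}\right)+C\,\mathbb E\sum_vc_vN_v+\frac{C\Lambda}{\varepsilon^2}\,\mathbb E\sum_v\kappa_v\le\frac{C\Lambda}{\varepsilon^2}.$$
The last step uses $J\log T\le\Lambda$, (13) and Lemma 8.

Since $\eta_J=\sigma_J=\varepsilon$, Lemma 7 bounds the expected exploitation loss by $C\varepsilon T$. As $(\Lambda/T)^{1/3}\le\varepsilon<2(\Lambda/T)^{1/3}$, the total is at most $CT^{2/3}\Lambda^{1/3}$. This proves the bound against the grid.

Finally, suppose $\mu_S$ has density at most $M$. Round any $z\in[0,1]$ down to a grid point $z'$. By (2),
$$g(z)-g(z')\le g(z)-\mathsf{GFT}(z',z)\le\mu_S(z',z]\le M/K.$$
If instead $\mu_B$ has density at most $M$, round up. For $K\ge MT$, passing from the grid to $[0,1]$ thus adds at most $1$ to the regret. Both remaining claims follow. □

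## B Deferred Proofs for the Lower Bound

### B.1 The Logarithmic Profile

*Proof of Lemma 2.* The case $d=0$ is trivial. Truncation to $[0,1]$ is 1-Lipschitz, so for $x\notin\{0,-d\}$,
$$|\phi(x+d)-\phi(x)|\le\frac1\ell\,\big|\log|1+d/x|\big|.$$
Substituting $x=td$ bounds the integral by
$$\frac d{\ell^2}\int_{\mathbb R}\log^2|1+1/t|\,\mathrm dt.$$
This integral is finite. The singularities at $0$ and $-1$ are logarithmic, and the integrand is $\mathcal O(t^{-2})$ at infinity. □

### B.2 The Hard Instances

**The base instance.** On $W=[\frac14,\frac38]$, set
$$F(z)=\tfrac12\cosh\left(z-\tfrac18\right),\qquad G(z)=\tfrac12\cosh\left(\tfrac78-z\right).$$
Complete the two distributions outside $W$ as follows.

- The seller has mass $F(\frac14)$ spread uniformly on the interval of length $\frac18$ centered at $\frac14-\tanh\frac18$. This interval lies in $(\frac1{16},\frac14)$. The remaining mass $1-F(\frac38)$ is uniform on $[\frac{15}{16},1]$.
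- The buyer has mass $G(\frac38)$ spread uniformly on the interval of length $\frac18$ centered at $\frac38+\tanh\frac12$. This interval lies in $(\frac38,\frac{15}{16})$. The remaining mass $1-G(\frac14)$ is uniform on $[0,\frac1{16}]$.

On $W$, we have $F,G\in[0.5,0.61]$ and $F',-G'\in[\frac1{16},1]$. Both densities are at most $8$ everywhere.

Let $A(z)=\int_0^zF=\mathbb E(z-s)_+$ and $B(z)=\int_z^1G=\mathbb E(b-z)_+$. The choice of centers gives $A(\frac14)=\frac12\sinh\frac18$ and $B(\frac38)=\frac12\sinh\frac12$. Hence, on $W$,
$$A(z)=\tfrac12\sinh\left(z-\tfrac18\right),\qquad B(z)=\tfrac12\sinh\left(\tfrac78-z\right)\ge\tfrac14.$$
By (1) and the addition formulas, on $W$,
$$g=AG+FB=g_0:=\tfrac14\sinh\tfrac34,\qquad FB-AG=\tfrac14\sinh(1-2z)\ge\tfrac1{16}.\tag{14}$$

**The perturbed instances.** In this appendix, $\varepsilon>0$ is assumed smaller than a suitable absolute constant. In particular, $\ell\ge16$ and $\sqrt\varepsilon\le1/128$. For $\theta\in W_0=[\frac9{32},\frac{11}{32}]$, define
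$$\psi_\theta(z)=\varepsilon\phi(z-\theta),\qquad F_\theta=Fe^{\psi_\theta},\qquad G_\theta=Ge^{-\psi_\theta}.$$
The function $\psi_\theta$ is supported in the interior of $W$, and $|\psi_\theta'|\le1/\ell\le1/16$ almost everywhere. On $W$, the densities
$$F_\theta'=e^{\psi_\theta}(F'+F\psi_\theta'),\qquad-G_\theta'=e^{-\psi_\theta}(-G'+G\psi_\theta')$$
therefore lie in $[0,8]$. So $(F_\theta,G_\theta)$ defines a valid instance that agrees with the base instance outside $W$. A subscript $\theta$ refers to this instance, and a subscript $0$ to the base instance.

For a price $p$, let $\bar p$ be the nearest point of $W$.

**Lemma 9.** *For all $p\le q$, posting $(p,q)$ has the following properties.*

1. *Its regret on the base instance is at least $(\bar q-\bar p)/64$.*
2. *Its regret on instance $\theta$ is at least $\varepsilon/32$ if $|\bar p-\theta|\ge\sqrt\varepsilon$.*
3. *With $\mathrm{kl}$ denoting the KL divergence between Bernoulli laws,*
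$$\frac1{|W_0|}\int_{W_0}\mathrm{kl}\big(h(p,q),h_\theta(p,q)\big)\,d\theta\le\frac{C\varepsilon^2}{\ell^2}(\bar q-\bar p).$$

*Proof.* In every instance, $s>\frac1{16}$ and $b<\frac{15}{16}$ almost surely. A trade at $(p,q)$ has $s\le b$, which then forces $s\le\frac38$ and $b\ge\frac14$. The trade thus also occurs at $(\bar p,\bar q)$. So, in every instance,
$$\mathsf{GFT}(p,q)\le\mathsf{GFT}(\bar p,\bar q)\le g(\bar p).\tag{15}$$

For item 1, (14) and (15) show that the regret is at least
$$g(\bar q)-\mathsf{GFT}(\bar p,\bar q)=\mathbb E[(b-s)\mathbb 1\{\bar p<s\le\bar q\le b\}]\ge\mu_S(\bar p,\bar q]\,B(\bar q)\ge\frac{\bar q-\bar p}{64}.$$

For item 2, the perturbation changes $F$ and $G$ by $\mathcal O(\varepsilon)$ on an interval of length $2\sqrt\varepsilon$. It therefore changes $A$ and $B$ by $\mathcal O(\varepsilon^{3/2})$. Uniformly on $W$,
$$g_\theta=AGe^{-\psi_\theta}+FBe^{\psi_\theta}+\mathcal O(\varepsilon^{3/2})=g_0+\psi_\theta\,(FB-AG)+\mathcal O(\varepsilon^{3/2}).$$
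We have $\psi_\theta(\theta)=\varepsilon$ and $\psi_\theta(\bar p)=0$. By (14), $g_\theta(\theta)-g_\theta(\bar p)\ge\varepsilon/16-\mathcal O(\varepsilon^{3/2})\ge\varepsilon/32$. Now apply (15).

For item 3, we have $h_\theta(p,q)=h(p,q)e^{\zeta}$, where
$$\zeta=\psi_\theta(p)-\psi_\theta(q)=\psi_\theta(\bar p)-\psi_\theta(\bar q),\qquad|\zeta|\le\varepsilon.$$
The divergence is zero if $\zeta=0$ or $h(p,q)=0$. Otherwise, one of the two prices lies in $W$, so $h\le0.61$ and $h_\theta\le2/3$ at $(p,q)$. Then
$$\mathrm{kl}(h,h_\theta)\le\frac{(h-h_\theta)^2}{h_\theta(1-h_\theta)}\le C\zeta^2=C\varepsilon^2\big(\phi(\bar p-\theta)-\phi(\bar q-\theta)\big)^2.$$
Integrate over $\theta$, and apply Lemma 2 with $d=\bar q-\bar p$ and $|W_0|=1/16$. □

### B.3 Regret Analysis of the Hard Instances

*Proof of Theorem 2.* Set $\varepsilon=(\log^2T/T)^{1/3}$. For large $T$, this is small enough for Lemma 9, and $\ell\ge\frac17\log T$.

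Fix an algorithm. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of its transcript of prices and bits, and let $\operatorname{avg}_\theta$ denote the uniform average over $W_0$. The chain rule for KL divergence and items 1 and 3 of Lemma 9 give an absolute constant $C_1$ such that
$$\operatorname{avg}_\theta\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\frac{C\varepsilon^2}{\ell^2}\,\mathbb E_0\sum_{t=1}^T(\bar q_t-\bar p_t)\le\frac{C_1\varepsilon^2}{\ell^2}\,\mathsf{REG}_0.$$

If $\mathsf{REG}_0\ge\ell^2/(8C_1\varepsilon^2)$, the base instance already forces regret $\Omega((T\log T)^{2/3})$.

Otherwise, the average divergence is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\theta$ is at most $1/4$. Let $\nu_\theta\in[0,1]$ be the fraction of rounds with $|\bar p_t-\theta|<\sqrt\varepsilon$. For every transcript,
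$$\operatorname{avg}_\theta\nu_\theta\le\frac{2\sqrt\varepsilon}{|W_0|}\le\frac14.$$
It follows that $\operatorname{avg}_\theta\mathbb E_\theta\nu_\theta\le\operatorname{avg}_\theta\mathbb E_0\nu_\theta+\frac14\le\frac12$. Choose $\theta$ with $\mathbb E_\theta\nu_\theta\le\frac12$. Every WBB round has nonnegative regret by (2), so item 2 of Lemma 9 gives
$$\mathsf{REG}_\theta\ge\frac{\varepsilon T}{64}=\frac{(T\log T)^{2/3}}{64}.\qquad\square$$

## C Conclusion and Future Work

For independent valuations with bounded density, the minimax regret under WBB and one-bit feedback is $\Theta((T\log T)^{2/3})$. It exceeds the two-bit rate by a factor of order $\log^{2/3}T$. It is attained even if only one valuation has a bounded density and the bound is as large as $T^{\log T}$.

The lower bound relies on the fact that separating the two prices always loses GFT under WBB. Under global budget balance, the profit from such a round can pay for a later subsidy, which may recover the loss. Our argument therefore does not decide whether a logarithmic factor is necessary under that constraint.
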